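# Finite Bounds on Network Width by a Nearest Point Argument

Claude

*Autonomous unpublished manuscript*

*Keywords:* Feed Forward Neural Network, Sigmoid Networks, VC Dimension, Hidden Layer Width, Lagrange Multipliers

## ABSTRACT

Pinto and Gopalan confine the width of a sigmoid network with one hidden layer to a range determined by the sample size and the number of attributes. They deduce the range from quoted bounds on the VC Dimension. The deepest of these, due to Karpinski and Macintyre, rests on counting connected components of sets defined by exponential equations. This paper gives a short proof of the width theorem that quotes no bound on VC Dimension and counts no components. Each labelling of the sample is represented by the weight vector nearest to a fixed generic point. That vector solves a small system of equations, whose solutions are counted by Khovanskii's Rolle argument, proved here in full. The width range then follows from two elementary inequalities, with the original constants. Examples show that the range must include its endpoints and that the restriction on the attribute size in the original upper bound cannot be removed.

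## 1. INTRODUCTION

A network that can classify a sample in every possible way cannot be too narrow, and a network whose capacity is matched to the sample cannot be too wide. Pinto and Gopalan [1] made this quantitative for one hidden layer of sigmoid units. Their main theorem consists of a lower bound $l_m$ on the width (Theorem 3.3 of [1]), an upper bound $L_m$ (Theorem 3.4), and the resulting range (Result 3.5).

Their proof is a calculation with a quoted inequality for the VC Dimension, and almost all of the difficulty lies in that inequality. This paper shortens the calculation to a few lines and proves the inequality directly. The main simplification is to count one well chosen weight vector for each labelling, which makes the topology of the weight space irrelevant.

### 1.1 Literature Review

In 1968 Warren [2] bounded the number of sign patterns of polynomials through the connected components of perturbed level sets. Khovanskii [3] extended Bézout's inequality to Pfaffian functions by a form of Rolle's theorem, and deduced bounds on connected components. In 1997 Karpinski and Macintyre [4] combined these methods, using auxiliary variables for the units, to obtain the first polynomial bound on the VC Dimension of sigmoid networks. Anthony and Bartlett [5, Theorem 8.13] give a textbook treatment. In 2026 Dooley et al. [6] followed the same route through components for transformers. Also in 2026, Lotz and Natarajan [7] gave a direct proof of Khovanskii's bound on solutions.

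Lower bounds on the VC Dimension come from constructions. In 1988 Baum [8] used pairs of threshold units to isolate groups of points, and in 1993 Sakurai [9] gained a logarithmic factor. Such bounds pass to sigmoid networks by scaling the weights, as in Koiran and Sontag [10].

Several of these ideas are used below. Result 2.1 is Khovanskii's argument with simpler bookkeeping; its Rolle step and the use of a sphere also appear in [7]. Generic levels and auxiliary variables come from [2], [4]. Distance from a generic point is a standard device of Morse theory [11], and describing a classifier by its active constraints is familiar from support vector machines [12]. Result 2.3 is a version of Sakurai's construction (see also [5, Chapter 6]), and no novelty is claimed for it. The contribution is the direct passage from labellings to equations in Theorem 2.2 and the short complete proof that results.

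### 1.2 Overview of the paper

Section 2 fixes the notation, proves the capacity bounds and derives the width theorem. Section 3 evaluates the range and tests the limits of the statement. Section 4 compares the proof with the earlier one, and Section 5 concludes.

## 2. METHOD

### 2.1 Background

The network $\mathcal M$ has $n$ inputs and $m\ge1$ hidden units, and computes

$$f(x,\theta)=c_0+\sum_{j=1}^m c_j\,\sigma(w_j\cdot x+b_j),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{1}$$

The vector $\theta\in\mathbb R^W$ lists all weights and thresholds. The number of parameters, the number of computational units and their product are

$$W=(n+2)m+1,\qquad C=m+1,\qquad Q=WC. \tag{2}$$

The threshold network $\mathcal L$ is obtained by replacing $\sigma$ with the indicator $\tau$ of $(0,\infty)$.

Fix $0<\varepsilon\le\frac12$. A subset $S$ of a finite sample $E\subset\mathbb R^n$ is *$\varepsilon$-identifiable* if some $\theta$ gives outputs in $(1-\varepsilon,1]$ on $S$ and in $[0,\varepsilon)$ on $E\setminus S$. The sample is *shattered* if all its subsets are $\varepsilon$-identifiable. The largest sizes of samples shattered by the two networks are denoted $D_{\mathcal M}$ and $D_{\mathcal L}$. None of the bounds below depends on $\varepsilon$. The proofs also apply to the ordinary VC Dimension, with the output thresholded at $\frac12$, after a small shift of $c_0$ to avoid ties.

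A solution of $p$ equations in $p$ unknowns is *regular* if the Jacobian determinant is nonzero there. A *regular value* of a smooth map is one at all of whose preimages the derivative is onto. Besides the inverse function theorem and Lagrange multipliers, three classical facts are used.

- Almost every point in the target of a $C^\infty$ map is a regular value (Sard's theorem [13]).
- A compact smooth curve without boundary is a finite disjoint union of circles [13].
- A system of $p$ real polynomial equations in $p$ unknowns has at most as many regular solutions as the product of its degrees (Bézout's inequality [14, §11.5]).

### 2.2 VC Dimension by Nearest Points

A *sigmoid equation* in $z\in\mathbb R^p$ has the form $\beta(z)-\sigma(\alpha(z))=0$ with $\alpha,\beta$ affine. Since $\sigma'=\sigma(1-\sigma)$, the gradient of its left side at any solution is

$$\nabla\beta-\beta(1-\beta)\nabla\alpha. \tag{3}$$

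This is polynomial of degree at most 2, so a sigmoid equation is assigned degree 2.

**Result 2.1**

*Consider $p$ equations in $z\in\mathbb R^p$ whose degrees sum to at most $\Delta$. Suppose that $q$ are sigmoid equations, the others are polynomial, and one has the form $|z|^2=\text{constant}$. Then there are at most $(2^q\Delta)^p$ regular solutions.*

**Proof:**

Use induction on $q$. The case $q=0$ is Bézout's inequality. For $q\geq1$ write the system as $G=0,\ g=0$, where $g=0$ is a sigmoid equation, and take any finite number $\nu\ge1$ of regular solutions. By the inverse function theorem they persist when small constants are added to the equations, and this preserves the form of the system. By Sard's theorem we may therefore assume that $0$ is a regular value of both $G$ and $(G,g)$.

The curve $\Gamma=\{G=0\}$ lies on a sphere, so it is a finite union of circles. On it $g$ has finitely many zeros, all simple, and at least $\nu$ of them. The Jacobian determinant of $(G,g)$ is the derivative of $g$ along a nowhere vanishing tangent field of $\Gamma$, namely the vector of cofactors of the last row. Its sign therefore alternates at consecutive zeros of $g$ on each circle. By (3), it agrees at these zeros with a polynomial $J$ of degree at most $\Delta$.

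Choose a regular value $\eta>0$ of $J|_\Gamma$ smaller than $|J|$ at all these zeros. Then $J=\eta$ somewhere inside each arc between consecutive zeros, and there are as many such arcs as zeros. So the system $G=0,\ J=\eta$ has at least $\nu$ regular solutions. It has $q-1$ sigmoid equations and degree sum at most $2\Delta$. Hence $\nu\le(2^{q-1}\cdot2\Delta)^p$. ∎

**Theorem 2.2**

*For all $n,m\ge1$,*

$$D_{\mathcal M}\le Q^2+3Q\log_2(8Q). \tag{4}$$

**Proof:**

Let $r$ be the least integer exceeding the right side of (4). Subsets of a shattered sample are shattered, so it suffices to refute that some sample $x_1,\dots,x_r$ is shattered. Suppose it is, and put $F_i(\theta)=f(x_i,\theta)-\frac12$. For all sufficiently small $\delta_1,\dots,\delta_r>0$, the $2^r$ closed sets

$$K_s=\{\theta: s_iF_i(\theta)\ge\delta_i\text{ for all }i\},\qquad s\in\{-1,1\}^r,$$

are nonempty and pairwise disjoint.

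*One point for each labelling.* For $\theta^0\in\mathbb R^W$, a set $I\subset\{1,\dots,r\}$ and signs $(s_i)_{i\in I}$, consider the following system in $(\theta,\lambda)\in\mathbb R^W\times\mathbb R^I$:

$$\theta-\sum_{i\in I}\lambda_i\nabla F_i(\theta)=\theta^0,\qquad s_iF_i(\theta)=\delta_i\quad(i\in I). \tag{5}$$

There are finitely many signed sets $I$. By Sard's theorem we can fix $\theta^0$ and small $\delta_i>0$ so that, for every one of them, $(\delta_i)_{i\in I}$ is a regular value of $(s_iF_i)_{i\in I}$ and all solutions of (5) are regular.

Let $\theta_s$ be a point of $K_s$ nearest to $\theta^0$, and let $I$ index the constraints that hold with equality there. Their gradients are independent, so $|I|\le W$. The other constraints hold throughout a neighbourhood of $\theta_s$. Lagrange's rule therefore gives $\lambda$ such that $(\theta_s,\lambda)$ solves (5). The points $\theta_s$ are distinct. Thus the systems (5) with $|I|\le W$, which number at most $(2r+1)^W$, have at least $2^r$ solutions in total.

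*Counting the solutions.* In one such system, introduce unknowns $u_{ij}$ and sigmoid equations $u_{ij}=\sigma(w_j\cdot x_i+b_j)$, for $i\in I$ and $1\le j\le m$. Then $F_i=c_0-\frac12+\sum_jc_ju_{ij}$, and each entry of $\nabla F_i$ is $1$, $u_{ij}$, or a constant multiple of $c_ju_{ij}(1-u_{ij})$. So the equations (5) become polynomial of degree at most 4.

Given finitely many solutions, add one more unknown $v$ and the equation $|\theta|^2+|\lambda|^2+|u|^2+v^2=R^2$, with $R$ so large that each of them extends with $v>0$. The extended solutions are regular. Indeed, the Jacobian of the new equations with respect to $(u,v)$ is triangular with nonzero diagonal, and eliminating $(u,v)$ returns (5).

Result 2.1 now applies with

$$q\le Wm=Q-W,\qquad p\le Q+W+1\le2Q,\qquad \Delta=8Q.$$

Since $Q\le W^2$, we have $pq\le Q^2-W^2+Q-W\le Q^2$. Each system therefore has at most $2^{Q^2}(8Q)^{2Q}$ solutions. Finally $r\le25Q^2+1$ gives $2r+1\le(8Q)^2$, and $2W\le Q$. Hence

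$$2^r\le(2r+1)^W\,2^{Q^2}(8Q)^{2Q}\le2^{Q^2}(8Q)^{3Q},$$

contrary to the choice of $r$. ∎

The next result is not needed to confine the width to $[l_m,L_m]$. It is included because the theorems of [1] refer to the whole of their inequality (12), whose other half it supplies.

**Result 2.3**

*If $C\le2^{n/2-2}$, then $\frac{nC}8\log_2\frac C4\le D_{\mathcal L}\le D_{\mathcal M}$.*

**Proof:**

Suppose $\mathcal L$ identifies a subset of a sample. Contract its output slightly towards $\frac12$, so that the values lie in $(0,\varepsilon)\cup(1-\varepsilon,1)$. Lower the $b_j$ slightly, so that the outputs are unchanged and no hidden unit has argument zero on the sample. Since $\sigma(Kt)\to\tau(t)$ as $K\to\infty$ for $t\neq0$, the network $\mathcal M$ identifies the same subset. This proves the second inequality.

For the first, we may assume $\ell=\log_2(C/4)>0$, so that $C\ge5$ and $n>8$. Put

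$$t=\max\{1,\lfloor\ell\rfloor\},\qquad d=n-t,\qquad h=\lfloor m/2\rfloor+2-2^t.$$

Take the $dht$ points $(y,y^2,\dots,y^d,e_j)\in\mathbb R^n$, where $y\in\{1,\dots,dh\}$ and $e_1,\dots,e_t$ is the standard basis of $\mathbb R^t$. Refer to them as pairs $(y,j)$.

Given a subset $S$, call $\{j:(y,j)\in S\}$ the type of $y$. Divide the $y$ of each nonempty type into blocks of size $d$, allowing one smaller block per type. There are fewer than $h+2^t-1$ blocks, hence at most $\lfloor m/2\rfloor$. For a block $Y$ of type $T$,

$$\phi(y,j)=\prod_{y'\in Y}(y-y')+\tfrac12\,\mathbf 1[j\notin T]$$

is an affine function of the sample point. It vanishes on $Y\times T$ and has absolute value at least $\frac12$ at the other sample points. So $\tau(\phi+\frac14)-\tau(\phi-\frac14)$ is the indicator of $Y\times T$. Summing over the blocks gives the indicator of $S$ with at most $m$ units.

It remains to check that $dht\ge nC\ell/8$. If $\ell<2$, then $t=1$, $d\ge3n/4$ and $h=\lfloor m/2\rfloor\ge C/3$, which suffices. If $\ell\ge2$, then $2^t\le C/4$ gives $h\ge C/4$. Also $t\ge2$ and $n/2-t\ge4$, so their product is at least their sum $n/2$. Hence $dt\ge n(t+1)/2\ge n\ell/2$. ∎

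### 2.3 Structuring the Hidden Layer

Let $r\ge1$ be the sample size. With $C$ and $Q$ depending on $m$ as in (2), put

$$A(m)=\frac{nC}8\log_2\frac C4,\qquad B(m)=Q^2+11Q\log_2(18CQ),\qquad P(m)=199Q^2+11\Big(\frac n2-2\Big)Q.$$

Theorem 2.2 and Result 2.3 show that, whenever $C\le2^{n/2-2}$,

$$A(m)\le D_{\mathcal L}\le D_{\mathcal M}\le B(m). \tag{6}$$

This is inequality (12) of [1]. Call a width $m$ *admissible* if

$$C\le2^{n/2-2}\qquad\text{and}\qquad A(m)\le r\le B(m). \tag{7}$$

In [1] a network is matched to the sample by requiring $C\le2^{n/2-2}$ and $D_{\mathcal L}\le r\le D_{\mathcal M}$. By (6) every such network has admissible width, so it suffices to bound admissible widths.

As in [1], let $l_m$ be the least positive integer at which $P\ge r$, and let

$$L_m=\min\{k_1,k_2\},\qquad k_1=\frac{16r}{n(n-8)}-1,\qquad k_2=2^{n/2-2}-1. \tag{8}$$

Both bounds depend only on $n$ and $r$. The numbers $r_n=2^{n/2-6}n(n-8)$, for $n\ge8$, increase from $0$ to infinity. Let $N$ be the largest index with $r_N\le r$. This is the largest $N$ allowed by condition (27) of [1].

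**Theorem 2.4** (Theorem 3.3 of [1])

*Let $n>4$. If $r\le B(m)$, in particular if $m$ is admissible or $\mathcal M$ shatters $r$ points, then $P(m)>r$ and $m\ge l_m>0$.*

**Proof:**

Since $C\le Q$, we have $\log_2(18CQ)\le5+2\log_2Q\le7Q$. Hence $r\le B(m)\le78Q^2<P(m)$. ∎

**Theorem 2.5** (Theorem 3.4 of [1])

*Let $n>8$.*

i. *Every width $m\le L_m$ satisfies $C\le2^{n/2-2}$ and $A(m)\le r$.*

ii. *If $n\le N$, then $L_m>0$ and every admissible width is at most $L_m$.*

iii. *If $r=2^{n/2-6}n(n-8)$, then $L_m=k_1=k_2$ is itself admissible, and so is the least upper bound of the admissible widths.*

**Proof:**

Put $\kappa=n(n-8)/16$, so that $r=\kappa(k_1+1)$ and $r_n=\kappa(k_2+1)$. The condition $C\le2^{n/2-2}$ is the same as $m\le k_2$. It gives $\log_2(C/4)\le n/2-4$, that is,

$$A(m)\le\kappa(m+1),\qquad\text{with equality at }m=k_2. \tag{9}$$

If also $m\le k_1$, the right side is at most $r$, which proves (i). If $n\le N$, then $r_n\le r$, so $L_m=k_2>0$, which proves (ii).

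If $r=r_n$, then $k_1=k_2$. As $r$ is an integer, $n$ is even and $k_2$ is an integer. At $m=k_2$, (9) gives $r=A(m)\le nC^2\le Q^2\le B(m)$, which proves (iii). ∎

The two theorems together give the range.

**Result 2.6** (Result 3.5 of [1])

*For $8<n\le N$, every admissible width satisfies $l_m\le m\le L_m$. In particular this holds for every network with $C\le2^{n/2-2}$ and $D_{\mathcal L}\le r\le D_{\mathcal M}$.*

## 3. RESULTS

All three datasets studied in [1] satisfy $8<n\le N$, so Result 2.6 applies to them. Table 1 lists the ranges. They agree with Table 3 of [1], except that the value 4.66 is rounded up to 5 there.

TABLE 1
WIDTH RANGES GIVEN BY RESULT 2.6

| Dataset | $n$ | $r$ | $N$ | $l_m$ | $L_m$ |
|---|---|---|---|---|---|
| Types of Glass | 9 | 214 | 14 | 1 | 4.66 |
| Thyroid | 21 | 7200 | 21 | 1 | 361.04 |
| Wine Vintage | 13 | 178 | 14 | 1 | 21.63 |

Two points in the wording of [1] need care. The examples below use the fact that $D_{\mathcal L}=n+1$ when $m=1$, since half-spaces in $\mathbb R^n$ shatter $n+1$ points and no more.

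First, the restriction $n\le N$ appears in the proof of Theorem 3.4 of [1], at equation (30), and again in Result 3.5, but not in the statement of that theorem. It cannot be dropped from Theorem 2.5(ii). For $n=17$, $m=1$ and $r=18$ we have $C\le2^{n/2-2}$ and $D_{\mathcal L}=r\le D_{\mathcal M}$, yet $L_m=15/17<m$. What holds for every $n>8$ is Theorem 2.5(i).

Second, Result 3.5 of [1] is printed with strict inequalities, while Table 5 of [1] uses closed ranges. The closed form is the correct one. Take $n=10$ and $r=D_{\mathcal M}\ge11$, so that $n\le N$ and $L_m=7$. The network with $m=1$ then has $m=l_m$, and the network with $m=7$ has $m=L_m$.

## 4. DISCUSSION

If the capacity inequality (6) is taken as known, as it is in [1], then Section 2.3 alone is the proof. The two quadratic equations, their discriminants and the two arguments by contradiction in [1] are replaced by the estimate $B\le78Q^2$.

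If the quoted results are counted as part of the proof, the saving is larger. Table 2 compares the two routes.

TABLE 2
STEPS IN THE TWO PROOFS

| Step | Route through [1], [3], [4] | This paper |
|---|---|---|
| Reduction to $W$ sample points | Warren-type bound by components of level manifolds | Active constraints at a nearest point |
| Reduction to isolated solutions | Khovanskii's bound on connected components | No separate step, since the nearest point solves (5) |
| Count of solutions | Bézout-type theorem for Pfaffian systems | Induction in a fixed dimension, tracking one degree sum |
| Lower bound on width | Two nested quadratic inequalities | $B\le78Q^2<P$ |

The third step is short because all hidden activations are made unknowns at the start. No chain of functions has to be tracked, and each Rolle step at most doubles $\Delta$. The resulting count is cruder than those of [3], [7], and it covers only the equations needed here. It is nevertheless enough, since the bound (4) is smaller than the bound $B(m)$ used in [1] for every $n$ and $m$. Its order, $O(n^2m^4)$, is that of [4], and no improvement in order is claimed.

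## 5. CONCLUSION

The width bounds of Pinto and Gopalan, together with the capacity inequality behind them, follow from calculus, Sard's theorem and Bézout's inequality. Choosing the nearest weight vector for each labelling removes the need to bound connected components. The argument is given for one hidden layer of logistic units, the setting of [1]. Like the original theorem it concerns capacity, and it does not assert that a width in the range minimizes the error of a trained network.
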